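\documentclass[fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{Minimax-Optimal Backward Simulation for Shape-Constrained\\ Stochastic Control Problems with Exogenous Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$-period control problems with values in $[0,1]$ whose post-action state consists of a controlled scalar in a compact set and an exogenous factor of arbitrary dimension. We assume that the true continuation function is monotone in the scalar and is approximated by a lower semicontinuous monotone sieve, possibly nonlinear, of entropy $D$. We assume no transition density, Lipschitz bound, coverage condition, or closure of the sieve under the Bellman operator. A backward simulation algorithm that samples at the level points of its own current estimate recovers the initial value function in $L^1$ to accuracy $\epsilon$, plus an approximation term, from $\widetilde O(DT^3/\epsilon^3)$ simulator calls. This is minimax optimal in $D$, $T$ and $\epsilon$ simultaneously, up to logarithms. Approximation errors add across dates, up to one logarithmic factor. For linear monotone sieves the algorithm runs in polynomial time, given routines for the one-step computations. We also determine the minimax cost under a Lipschitz convexity constraint in fixed dimension. Finally, non-adaptive sampling can require $e^{\Omega(T)}$ calls, whereas an adaptive forward particle scheme solves monotone problems with finitely many actions from polynomially many.
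\end{abstract}

\section{Introduction}
Least-Squares Monte Carlo (LSMC) methods solve a Bellman equation by estimating its conditional expectations from simulated data \citep{LS,TVR}. In optimal stopping, the law of the state does not depend on the decisions, so it is clear where to simulate. In stochastic control, the relevant law depends on the unknown optimal policy. One remedy is to simulate forward with randomized actions \citep{KLP}. \citet{SW} proposed another: draw the post-action state from an artificial distribution, and fit the continuation function within a sieve that respects its monotonicity or convexity.

Under eigenvalue conditions linking the basis to the artificial distribution, Theorem 2 of \citet{SW} gives an error of order
\[
\sqrt{\psi^{T-1}\big(J/M+\rho_J^2\big)}.
\]
Here $J$ is the number of basis functions, $M$ is the sample size per date, $\rho_J$ is the error in approximating the true continuation function, and $\psi>1$. The bound is exponential in the horizon, does not improve when the shape constraint is imposed, and leaves the choice of artificial distribution open. Some structure is indispensable: even if the continuation function belongs exactly to a linear sieve, exponentially many simulations may be needed \citep{WAS}.

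This paper shows that the shape constraint supplies enough structure, and determines the resulting cost. The constraint is needed only in the controlled part of the state. The remaining part, such as volatilities and interest rates, may be any exogenous Markov process. Values are normalized to $[0,1]$ throughout. Our contributions are as follows.

Firstly, we give a backward simulation algorithm for any shape-preserving sieve of entropy $D$. Up to logarithms, it estimates the initial value function to accuracy $\epsilon$, plus the sum of the approximation errors over the dates, at a cost of
\[
D\,(T/\epsilon)^{3}\qquad\text{or}\qquad D\,(T/\epsilon)^{2+r/2}
\]
simulator calls. The first bound is for a monotone scalar, and the second for a Lipschitz convex dependence on $r$ controlled coordinates. The algorithm also returns a policy, with an error bound $T$ times larger. For linear monotone sieves it admits a polynomial-time implementation.

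Secondly, we prove matching lower bounds for the value function. In the worst case over sieves, none of the exponents above can be reduced.

Thirdly, we show that the horizon-exponential barrier separates adaptive from non-adaptive sampling. Every fixed artificial distribution and every fixed control randomization needs exponentially many samples on some monotone problem with $D=O(T)$. Yet, for monotone problems with finitely many actions, a forward scheme in which particles exchange candidate continuation functions attains the optimal dependence on $D$ and $\epsilon$, with a polynomial dependence on $T$.

Several ingredients come from earlier work. Minimizing over approximate supersolutions is the principle of approximate linear programming \citep{dFVR,DFM}. Representing a monotone function by its level points underlies the approximation schemes of \citet{Halman}. We use exponential weights \citep{CBL}, a tilt by predicted value as in \citet{Zhang}, and random inner sample sizes in the spirit of \citet{RG}. The rate lower bound adapts the hidden-price construction of \citet{KL}. To our knowledge, the minimax rates, and the two arguments that remove the coverage condition in the presence of a general factor (Lemmas \ref{lem:back} and \ref{lem:forward}), are new.

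Section \ref{sec:frame} describes the model and the existing guarantees. Section \ref{sec:main} presents the algorithms and theorems, Section \ref{sec:va} applies them to variable annuities, and Section \ref{sec:conc} concludes. Proofs are in the appendix.

\section{Basic Framework and Motivations}\label{sec:frame}
\subsection{Stochastic Optimal Control Model}
The initial state $X_0$ may be random. At each date $t=0,\dots,T-1$, the decision maker selects $a_t\in A_t(X_t)$ and receives $f_t(X_t,a_t)$. The post-action value and the next state are
\[
X_{t^+}=K_t(X_t,a_t),\qquad X_{t+1}=H_t(X_{t^+},\xi_{t+1}),
\]
where $X_0,\xi_1,\dots,\xi_T$ are independent. The terminal reward is $f_T(X_T)$, and discounting is absorbed in the rewards. Actions may depend on $X_0$, past innovations and independent randomization. Write $P_tv(k)=\e[v(H_t(k,\xi_{t+1}))]$. The value and continuation functions satisfy
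\begin{equation}\label{bellman}
V_T=f_T,\qquad C_t=P_tV_{t+1},\qquad V_t(x)=\sup_{a\in A_t(x)}\big[f_t(x,a)+C_t(K_t(x,a))\big].
\end{equation}
All functions, suprema and selections below are taken to be measurable.

\begin{assumption}[Exogenous Factor]\label{as:exo}
Each state $x$ has a component $z(x)$, called its factor. The post-action value has the form $K_t(x,a)=(u,z(x))$ with $u\in\cU$. The factor of $H_t((u,z),\xi)$ does not depend on $u$. Moreover, $0\le V_t\le1$ for $0\le t\le T$.
\end{assumption}
Thus $Z_t=z(X_t)$ is a Markov process whose law is the same under every policy. Its state space is arbitrary.

A \emph{sieve} $\cH$ is a set of candidates $h=(h_0,\dots,h_{T-1})$ for $C$, where each $h_t(u,z)$ takes values in $[0,1]$.

\begin{assumption}[Shape]\label{as:shape}
One of the following holds for all $t$, $z$ and $h\in\cH$.
\begin{description}
\item[(M)] $\cU=\{1,\dots,w\}\times\mathcal I$, where $\mathcal I\subset\R$ is compact and possibly finite. The functions $C_t(\cdot,z)$ and $h_t(\cdot,z)$ are nondecreasing in the second coordinate, and $h_t(\cdot,z)$ is lower semicontinuous.
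\item[(C)] $\cU=[0,1]^r$, and $C_t(\cdot,z)$ and $h_t(\cdot,z)$ are convex and $1$-Lipschitz.
\end{description}
\end{assumption}
The first coordinate in (M) is a controlled \emph{mode}, on which no order is imposed. Nothing is assumed about the dependence on $z$, and the Bellman operator need not preserve the shape.

For $h$ in the sieve, or an average of its members, put $V_T^h=f_T$ and
\[
V_t^h(x)=\max_{a\in A_t(x)}\big[f_t(x,a)+h_t(K_t(x,a))\big],\qquad b_t^h=P_tV_{t+1}^h-h_t .
\]
We assume that the maximum is attained, and let $\pi^h$ be a policy attaining it. The function $b^h_t$ is the Bellman residual. The total approximation error of $h$ is
\[
\rho(h)=\sum_{t=0}^{T-1}\e\Big[\sup_{u\in\cU}\big|h_t(u,Z_t)-C_t(u,Z_t)\big|\Big].
\]

\begin{assumption}[Approximation]\label{as:approx}
A probability measure $\Pi$ on $\cH$ is given, and $\Pi\{h:\rho(h)\le\rho\}\ge e^{-D}$ for some $\rho\ge0$ and $D\ge1$.
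\end{assumption}
We call $D$ the entropy. For a finite sieve one may take $\Pi$ uniform, $D=\max\{1,\log|\cH|\}$ and $\rho=\min_h\rho(h)$. Only the true continuation function has to be approximated, and only on average over the factor.

The algorithm knows $f_t$, $A_t$, $K_t$ and $\Pi$. A \emph{call} to the simulator draws $X_0$, or draws $H_t(k,\xi_{t+1})$ at a chosen $(t,k)$. Innovations are fresh unless stated otherwise. We assess an estimate $\hat V$ and a policy $\pi$ by
\[
\mathcal E(\hat V)=\e\big|\hat V(X_0)-V_0(X_0)\big|,\qquad
\Delta(\pi)=\e[V_0(X_0)]-\e^{\pi}\Big[\sum_{t<T}f_t(X_t,a_t)+f_T(X_T)\Big].
\]
For the output of an algorithm, these expectations include its randomness, and $X_0$ is a fresh draw. When $X_0$ is deterministic, $\mathcal E$ is the mean absolute pricing error.

\subsection{A Tour Through Existing Guarantees}
\subsubsection{Challenges}
\begin{description}
\item[(I) Coverage.] Regression methods for control are usually analyzed under bounds on transition densities relative to the sampling law \citep{BKS,BP,HPBL}. Approximate linear programming requires a sampling law related to the optimal policy \citep{dFVR,DFM}, or a small set of core states adapted to the features \citep{SS}. The closest general result is that of \citet{MFR}: with a simulator, it suffices that the class contain the optimal action-value function, at a cost polynomial in a coverability coefficient. This accommodates exogenous factors with finitely many controlled states. For a controlled scalar, however, the coefficient can be exponential in $T$, as the dynamics $u\mapsto2u+a$ show.

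\item[(II) Accumulation of error.] Even in optimal stopping, the bounds of \citet{Egloff} and \citet{Zanger} for general approximation classes have constants that grow geometrically with the number of dates.

\item[(III) Dimension of the factor.] The schemes of \citet{Halman} concern a univariate state. \citet{JP} allow additional state variables, but prove asymptotic convergence on a finite state space all of whose points are visited infinitely often. The regret bound of \citet{Liang} for exogenous models with linear features grows with the number of factor values. The bounds of \citet{Leclere} are polynomial in $T$, but require Lipschitz cuts and are exponential in the state dimension.
\end{description}

\subsubsection{Motivations}
These difficulties lead to three questions.
\begin{description}
\item[(Q1)] \emph{Where should post-action values be simulated?}
\item[(Q2)] \emph{What is the optimal simulation cost under Assumptions \ref{as:exo}--\ref{as:approx}?}
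\item[(Q3)] \emph{Can any control randomization compete with backward simulation?}
\end{description}

\section{Main Results}\label{sec:main}
\subsection{Test Points Generated by the Estimate}
A function with the prescribed shape determines a few points at which its underestimation of any other such function can be detected. Put
\[
m(\delta)=w\lceil1/\delta\rceil\ \text{ under (M)},\qquad m(\delta)=\lceil c_r\delta^{-r/2}\rceil\ \text{ under (C)},
\]
where $c_r$ is a sufficiently large constant depending only on $r$.

\begin{proposition}\label{prop:points}
Let $0<\delta<1$, and let $g:\cU\to[0,1]$ satisfy the conditions imposed on $h_t(\cdot,z)$ in Assumption \ref{as:shape}. There is a set $G(g)\subset\cU$ of at most $m(\delta)$ points such that
\begin{equation}\label{norming}
\sup_{\cU}\,(v-g)\le\delta+\max_{G(g)}\,(v-g)
\end{equation}
for every $v$ satisfying the conditions imposed on $C_t(\cdot,z)$. Under (M), one may take in each mode the largest point of each nonempty set $\{g\le j\delta\}$, $1\le j\le\lceil1/\delta\rceil$.
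\end{proposition}
We call the points in the last sentence \emph{level points}. Our answer to (Q1) is to draw the factor from its own law, and to place $u$ at the points $G(g)$ of the current estimate at that factor value.

\subsection{An Adaptive Backward Simulation Algorithm}\label{sec:alg}
Fix $0<\epsilon\le1/2$ and set
\begin{equation}\label{param}
\delta=\frac{\epsilon}{T},\qquad m=m(\delta),\qquad \iota=\log\frac{2m}{\delta^2},\qquad\lambda=\frac{\delta}{32},\qquad N=\Big\lceil\frac{DT}{\epsilon^2}\Big\rceil .
\end{equation}

\subsubsection{The residual test}
The test takes a date $t$, a set $G$ of at most $m$ post-action values, and a sign $\sigma\in\{-1,1\}$. Draw $\gamma$ uniformly from $[\delta,1]$ and let $M=\lceil18\iota/\gamma^2\rceil$. From each $k\in G$, simulate $M$ next states $x_{k,1},\dots,x_{k,M}$. The test returns the penalty
\begin{equation}\label{penalty}
\Lambda(h)=\Big(\frac1\gamma\max_{k\in G}\sigma\hat b^h(k)-1\Big)_+,\qquad
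\hat b^h(k)=\frac1M\sum_{i=1}^MV_{t+1}^h(x_{k,i})-h_t(k).
\end{equation}
The same simulated states serve all candidates. The random resolution $\gamma$ makes cheap searches for large residuals frequent, and expensive searches for small residuals rare.

\subsubsection{The algorithm}
\begin{enumerate}
\item \textbf{Initiation.} Set $p_1=\Pi$. Perform Steps 2--4 for $n=1,\dots,N$.
\item \textbf{Design.} Let $g^n=\int h\,p_n(dh)$. Simulate one path under $\pi^{g^n}$ and set
\[
\ell_n(h)=h_0(X_{0^+})+\frac1T\sum_{t<T}h_t(X_{t^+}),\qquad G_t=G\big(g^n_t(\cdot,Z_t)\big)\times\{Z_t\}.
\]
\item \textbf{Testing.} With probability $T\delta$, choose $t$ uniformly from $\{0,\dots,T-1\}$ and let $\Lambda_n$ be the penalty from the test at $(t,G_t)$ with $\sigma=1$. Otherwise set $\Lambda_n=0$.
\item \textbf{Updating.} Let $p_{n+1}(dh)\propto\exp\{-\lambda\ell_n(h)-\Lambda_n(h)\}\,p_n(dh)$.
\item \textbf{Output.} Draw $n$ uniformly from $\{1,\dots,N\}$. Return $\hat V=V_0^{g^n}$ and $\hat\pi=\pi^{g^n}$.
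\end{enumerate}

Step 3 is backward simulation in the sense of \citet{SW}: transitions start from artificial post-action values, which no policy need reach. The date-by-date regression is replaced by a joint update of all dates. The term $\ell_n$ pushes the estimate down, and the penalty prevents it from falling much below $C$.

\subsection{Convergence Analysis and Optimality}
\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions \ref{as:exo}--\ref{as:approx}, the algorithm satisfies
\begin{equation}\label{upper}
\mathcal E(\hat V)+\frac1T\Delta(\hat\pi)\le108\,\epsilon+131\,\rho\log\frac T\epsilon .
\end{equation}
Its expected number of calls is $O\big(\iota\,D\,m(\epsilon/T)\,T^2/\epsilon^2\big)$, with an absolute implied constant.
\end{theorem}

The cost is $O(\iota wD(T/\epsilon)^3)$ under (M) and $O_r(\iota D(T/\epsilon)^{2+r/2})$ under (C). The factor enters only through $D$ and $\rho$. The algorithm does not use $\rho$, and it uses $D$ only to decide when to stop. If $\cU$ is finite, the choice $G(g)=\cU$ gives the same theorem with $m=|\cU|$ and no shape assumption. This covers optimal stopping and switching with nonlinear sieves.

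\begin{theorem}[Lower Bound]\label{thm:lower}
Consider (M) with any $w$, or (C) with any $r$. Let $T,L\ge1$ be integers, let $0<\epsilon\le1/32$, and put $m=m(\epsilon/T)$. There exist a sieve with $\log|\cH|\le L\log(1+m)$ and a family of models, differing only in their transitions, that satisfy Assumptions \ref{as:exo} and \ref{as:shape} with $C\in\cH$ and have the following property. Any algorithm with $\mathcal E(\hat V)\le\epsilon$ on every model makes, on one of them, at least
\[
c\,L\,m\,T^2/\epsilon^2
\]
calls in expectation. The algorithm may choose its calls adaptively at arbitrary points. The constant $c>0$ is absolute under (M) and depends only on $r$ under (C).
\end{theorem}

For $D=L\log(1+m)$ the two bounds differ by two logarithmic factors, which answers (Q2).

For a general sieve, Theorem \ref{thm:upper} bounds simulation cost only. For linear sieves, such as those of \citet{SW}, the measures $p_n$ are log-concave, and the computation is tractable as well.

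\begin{coro}[Linear Sieves]\label{cor:linear}
Suppose that Assumptions \ref{as:exo} and \ref{as:shape}(M) hold for the sieve
\[
h_t=\sum_{j=1}^J\beta_{t,j}\phi_j,\qquad\beta_t\in\mathcal B,\qquad 0\le t<T,
\]
where $|\phi_j|\le1$. Let $\mathcal B\subset[-1,1]^J$ be a polytope with $\mathrm{poly}(J)$ given inequalities that contains a given ball of radius $1/\mathrm{poly}(J)$. Then the left side of \eqref{upper} can be made
\[
O\big(\epsilon+\min_{h\in\cH}\rho(h)\log(T/\epsilon)\big)
\]
with $O(\iota^2wJT^4/\epsilon^3)$ expected calls. The running time is polynomial in $w,J,T$ and $1/\epsilon$, if a call, a basis evaluation, a one-step maximization and the location of a level point each count as one operation.
\end{coro}

\subsection{Forward Simulation versus Backward Simulation}
A \emph{fixed design} consists of points $(t,k)$ drawn independently of all simulator outputs, and of forward paths whose actions depend only on their own history and on independent randomization. Any number of transitions may be drawn from the resulting post-action values. This includes a prescribed artificial distribution and a prescribed control randomization, followed by any estimator.

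\begin{theorem}[Two Obstructions]\label{thm:fixed}
Let $T\ge2$. Each statement below holds for some family of deterministic models with a trivial factor, values in $[0,1]$, and continuation functions in a known sieve with $\log|\cH|=O(T)$.
\begin{description}
\item[(i)] Condition (M) holds with $w=2$, and every estimator based on a fixed design with $N'$ points and paths has worst-case error $\mathcal E\ge\frac1{32}\big(1-(N'+1)e^{-(T-1)/4}\big)$.
\item[(ii)] The continuation functions are coordinatewise nondecreasing in two controlled scalars, and every algorithm with worst-case error $\mathcal E\le1/4$ needs at least $2^{T-2}$ expected calls on some model.
\end{description}
\end{theorem}

Thus the design must adapt, and monotonicity alone cannot handle a second controlled scalar. We next show that an adaptive design does not need artificial states.

Assume (M), and suppose that each state has at most $A\ge2$ feasible actions. Put $q=\lceil T\log A/\delta\rceil$. Given a distribution $p$ on $\cH$, start $mq$ particles at the same $X_0$, and give each an independent candidate drawn from $p$. At each date $t$, proceed as follows.
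\begin{description}
\item[(F1)] Each particle takes the greedy action for the candidate it holds.
\item[(F2)] Rank the particles from $0$ to $mq-1$ by their post-action values, first by mode and then by increasing scalar, breaking ties by index. Let $G_t$ consist of the post-action values whose ranks lie in a uniformly chosen residue class modulo $q$.
\item[(F3)] Independently draw $s$ uniformly from $\{0,\dots,q-1\}$. Pass the candidate at each rank $i$ to the particle at rank $i+s$ modulo $mq$.
\item[(F4)] Advance all particles with one common innovation.
\end{description}
Let $\pi[p]$ be the policy followed by a uniformly chosen particle. It is admissible, although implementing it requires observing the innovations and simulating the other particles.

A candidate may steer its particle to a point where it alone is wrong, and testing there teaches little about the sieve. Step (F3) makes the candidate answer for the position of another particle. By monotonicity, this costs almost none of the value it has predicted.

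The \emph{forward algorithm} is that of Section \ref{sec:alg} with three changes. In Step 2, set $\ell_n(h)=2-V_0^h(X_0)$ and take $G_t$ from the particle system for $p_n$, which is simulated only if a test occurs. In Step 3, use $\sigma=-1$. In Step 5, return $\hat V=\int V_0^h\,p_n(dh)$ and $\hat\pi=\pi[p_n]$. Every transition now starts from a point on a simulated forward path.

\begin{theorem}[Adaptive Control Randomization]\label{thm:forward}
Under Assumptions \ref{as:exo}, \ref{as:shape}(M) and \ref{as:approx}, with at most $A$ actions per state, the forward algorithm satisfies
\[
\max\big\{\mathcal E(\hat V),\Delta(\hat\pi)\big\}\le111\,\epsilon+131\,\rho\log\frac T\epsilon .
\]
Its expected number of calls, counting each particle move, is $O\big(wD(T/\epsilon)^3(\iota+T^2\log A)\big)$.
\end{theorem}

Under (M), Theorem \ref{thm:lower} remains valid when innovations can be reused. So, in answer to (Q3), forward simulation with common innovations and repeated one-step draws is within a factor $T^2\log A$ of the minimax cost, up to logarithms.

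\section{Application: Pricing Equity-linked Insurance Products}\label{sec:va}
Consider the variable annuity of \citet{SW}, with account value $W_t$ and first-withdrawal date $I_t$. The holder withdraws $y\in[0,\max\{W_t,\bar y(I_t)\}]$, where $\bar y(I_t)$ is the guaranteed amount. She receives $y$ less a penalty that depends on $y$ and $I_t$. We replace the lognormal fund by a general factor model and cap the account at $R$:
\[
W_{t+1}=\min\big\{R,\ (W_t-y)_+\,F_t(Z_t,\xi_{t+1})\big\},\qquad F_t\ge0 .
\]
The factor may contain volatilities, the yield curve, mortality and the accumulated discount factor. Assume that the discounted contract values are bounded, and rescale them to $[0,1]$.

Take $u=(I_{t^+},W_{t^+})$, so that $w\le T$. A larger account permits every withdrawal permitted by a smaller one, with the same reward and the same next mode, and leaves at least as much invested. Backward induction in \eqref{bellman} therefore shows that $C_t$ is nondecreasing in $W_{t^+}$. No convexity of the penalty or bang-bang property is used.

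A suitable sieve consists of products of mode indicators, Bernstein polynomials in $W_{t^+}/R$, and nonnegative features of $z$ that sum to one. The coefficients lie in $[0,1]$ and are nondecreasing in the Bernstein index. Provided that the one-step maxima are attained, Corollary \ref{cor:linear} applies. It needs neither a transition density nor a truncation of the factor.

\section{Conclusion}\label{sec:conc}
For control problems with an exogenous factor, a shape constraint on the controlled variable can replace both coverage and closure under the Bellman operator. We have determined the minimax simulation cost of the initial value function under (M) and (C), up to logarithms. Two questions remain open. The policy guarantees carry higher powers of $T$ than the minimax cost for the value function, and we do not know whether these are necessary. Also, the forward algorithm uses a nonconvex loss, and we do not have a polynomial-time implementation of it. The results are theoretical, and we have not tested the algorithms numerically.

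\appendix
\numberwithin{equation}{section}
\section{Proofs of Statements}

\subsection{Proof of Proposition \ref{prop:points}}
Under (M), fix a mode. The sets $\{g\le j\delta\}$ are compact, so each nonempty one has a largest point $u_j$. Given $u$, take the least $j\ge1$ with $g(u)\le j\delta$. Then $u\le u_j$ and $g(u_j)\le g(u)+\delta$. Since $v(u)\le v(u_j)$, we obtain \eqref{norming}.

Under (C), we use the theorem of \citet{BI}: a convex body of bounded diameter in $\R^{r+1}$ is within Hausdorff distance $\eta$ of a polytope with $O(\eta^{-r/2})$ vertices. Projecting the vertices onto the body at most doubles the distance. Hence the body $\{(u,s):u\in\cU,\ g(u)\le s\le2\}$ contains at most $m(\delta)$ points $(u_i,s_i)$ whose convex hull is within $\delta/2$ of it. Let $G(g)=\{u_i\}$. For any $u$, some convex combination $\sum_i\alpha_i(u_i,s_i)$ is within $\delta/2$ of $(u,g(u))$. As $v$ is convex and $1$-Lipschitz,
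\[
v(u)\le\sum_i\alpha_iv(u_i)+\frac\delta2\le\max_{G(g)}(v-g)+\sum_i\alpha_is_i+\frac\delta2\le\max_{G(g)}(v-g)+g(u)+\delta .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
\subsubsection{Preliminary lemmas}
Actions do not change the factor, so
\begin{equation}\label{lip}
(V_t-V_t^h)(x)\le\sup_u\,(C_t-h_t)(u,z(x)),\qquad (V_t^h-V_t)(x)\le\sup_u\,(h_t-C_t)(u,z(x)).
\end{equation}
In particular, $V_t^h\in[-1,2]$, and $b_t^h$ and $\hat b^h$ take values in $[-2,2]$. Moreover,
\begin{equation}\label{ident}
C_t-h_t=b_t^h+P_t\big(V_{t+1}-V_{t+1}^h\big).
\end{equation}
Since the next factor does not depend on $u$, these relations give
\begin{equation}\label{resid}
\sum_{t<T}\e\Big[\sup_u\big|b_t^h(u,Z_t)\big|\Big]\le2\rho(h).
\end{equation}

\begin{lemma}\label{lem:test}
Fix $t,G,\sigma$ and $h$, and let $B=\max_{G}(\sigma b_t^h)_+$. The penalty \eqref{penalty} satisfies
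\[
\e\big[1-e^{-\Lambda(h)}\big]\ge\frac{B-2\delta}7,\qquad\e[\Lambda(h)]\le2B\log\frac1\delta+2\delta .
\]
The expected number of calls in the test is at most $m(1+18\iota/\delta)$.
\end{lemma}
\begin{proof}
Let $E$ be the event that $|\hat b^h-b_t^h|\le\gamma/2$ throughout $G$. Given $\gamma$, Hoeffding's inequality for variables in $[-1,2]$ bounds the probability of $E^c$ by $2m\exp(-M\gamma^2/18)\le\delta^2\le1/4$.

If $\gamma\le B/2$ and $E$ occurs, then $\Lambda(h)\ge1/2$. Since $B\le2$, the event $\gamma\le B/2$ has probability at least $(B/2-\delta)_+$. The first inequality follows from $\frac38(1-e^{-1/2})\ge\frac17$.

We have $\Lambda(h)\le B/\gamma$ on $E$, and $\Lambda(h)\le2/\gamma$ always. Also $\e[1/\gamma]\le2\log(1/\delta)$. Thus $\e[\Lambda(h)]\le2(B+2\delta^2)\log(1/\delta)$, and $\delta\log(1/\delta)\le1/2$ gives the second inequality. The cost bound follows from $\e[\gamma^{-2}]=1/\delta$.
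\end{proof}

The next lemma serves both algorithms. Write $\e_n$ for expectation given the rounds before $n$.

\begin{lemma}\label{lem:weights}
Suppose that, given the earlier rounds, Step 2 produces
\begin{description}
\item[(a)] a random function $\ell_n$ with values in $[0,3]$ and $\e_n[\ell_n(h)-\ell_n(C)]\le2\rho(h)$ for every $h\in\cH$;
\item[(b)] random sets $G_t$ of at most $m$ points, where the points of $G_t$ share one factor distributed as $Z_t$.
\end{description}
For either sign $\sigma$ in Step 3, define
\[
\Gamma_n=\int\e_n\Big[\ell_n(h)-\ell_n(C)+4\sum_{t<T}\max_{G_t}(\sigma b_t^h)_+\Big]p_n(dh).
\]
Then $N^{-1}\sum_{n=1}^N\e[\Gamma_n]\le105\,\epsilon+131\,\rho\log(1/\delta)$.
\end{lemma}
\begin{proof}
Let $S_n=\int e^{-\lambda\ell_n-\Lambda_n}dp_n$. Since $0\le\ell_n\le3$ and $e^{-3\lambda}\ge7/8$,
\[
1-e^{-\lambda\ell_n-\Lambda_n}=1-e^{-\lambda\ell_n}+e^{-\lambda\ell_n}\big(1-e^{-\Lambda_n}\big)\ge\lambda\ell_n-5\lambda^2+\tfrac78\big(1-e^{-\Lambda_n}\big).
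\]
Each date is tested with probability $\delta=32\lambda$. We use $-\log S_n\ge1-S_n$ and apply Lemma \ref{lem:test} conditionally on Step 2. This yields
\begin{equation}\label{low}
\e_n[-\log S_n]\ge\lambda\big(\Gamma_n+\e_n[\ell_n(C)]-8T\delta-5\lambda\big).
\end{equation}

Let $\nu$ be $\Pi$ conditioned on $\{\rho(h)\le\rho\}$. The normalizing constants telescope, so Assumption \ref{as:approx} and Jensen's inequality give
\begin{equation}\label{up}
-\sum_n\log S_n=-\log\int e^{-\sum_n(\lambda\ell_n+\Lambda_n)}d\Pi\le D+\sum_n\int(\lambda\ell_n+\Lambda_n)\,d\nu .
\end{equation}
If $\rho(h)\le\rho$, then (a), (b), Lemma \ref{lem:test} and \eqref{resid} imply
\[
\e_n[\lambda\ell_n(h)+\Lambda_n(h)]\le\lambda\e_n[\ell_n(C)]+2\lambda\rho+\delta\big(4\rho\log(1/\delta)+2T\delta\big).
\]
Take expectations in \eqref{up}, insert \eqref{low}, and divide by $\lambda N$. The terms $\ell_n(C)$ cancel, leaving
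\[
\frac1N\sum_n\e[\Gamma_n]\le\frac{32D}{\delta N}+73\,T\delta+\big(2+128\log(1/\delta)\big)\rho .
\]
Finally, $T\delta=\epsilon$, $D/(\delta N)\le\epsilon$ and $2\le3\log(1/\delta)$.
\end{proof}

\begin{lemma}\label{lem:back}
Let $g$ be an average of members of $\cH$. Construct $\ell$ and $G_t$ from $g$ as in Step 2 of the backward algorithm. Then
\[
\mathcal E(V_0^g)+\frac1T\Delta(\pi^g)\le\e\Big[\ell(g)-\ell(C)+3\sum_{t<T}\max_{G_t}(b_t^g)_+\Big]+3T\delta .
\]
\end{lemma}
\begin{proof}
Averaging preserves the shape conditions, lower semicontinuity being preserved by Fatou's lemma. Put $d_t(z)=\sup_u(C_t-g_t)_+(u,z)$ and $d_T=0$. By \eqref{lip} and \eqref{ident}, for every $u$,
\[
(C_t-g_t)(u,z)\le b_t^g(u,z)+\e[d_{t+1}(Z_{t+1})\mid Z_t=z].
\]
The last term does not depend on $u$. Proposition \ref{prop:points} with $v=C_t(\cdot,z)$ therefore gives
\[
\e[d_t(Z_t)]\le\delta+\e\big[\max_{G_t}(b_t^g)_+\big]+\e[d_{t+1}(Z_{t+1})].
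\]
Consequently, for every $t$,
\begin{equation}\label{onesided}
\e[d_t(Z_t)]\le\Sigma:=T\delta+\sum_{s<T}\e\big[\max_{G_s}(b_s^g)_+\big].
\end{equation}

Along a path of $\pi^g$ we have $V_t^g(X_t)=f_t(X_t,a_t)+g_t(X_{t^+})$. Thus $(V_0^g-V_0)(X_0)\le(g_0-C_0)(X_{0^+})$. Using $|y|=y+2(-y)_+$, \eqref{lip} and \eqref{onesided}, we get
\[
\mathcal E(V_0^g)\le\e[(g_0-C_0)(X_{0^+})]+2\Sigma .
\]
Since $\e[C_t(X_{t^+})]=\e[V_{t+1}(X_{t+1})]$, telescoping also gives
\begin{align*}
\Delta(\pi^g)&=\sum_{t<T}\e\big[V_t(X_t)-f_t(X_t,a_t)-C_t(X_{t^+})\big]\\
&=\sum_{t<T}\e\big[(V_t-V_t^g)(X_t)+(g_t-C_t)(X_{t^+})\big]\le T\Sigma+\sum_{t<T}\e[(g_t-C_t)(X_{t^+})].
\end{align*}
Divide this bound by $T$ and add the preceding one.
\end{proof}

\subsubsection{Proof of the main result}
The backward algorithm satisfies (a) and (b) of Lemma \ref{lem:weights}, because the law of the factor does not depend on the policy. For fixed Step 2 data, $\ell_n$ is linear in $h$ and $\max_{G_t}(b_t^h)_+$ is convex in $h$. By Jensen's inequality, the bound in Lemma \ref{lem:back} for $g^n$ is at most $\Gamma_n+3\epsilon$. Averaging over $n$ and applying Lemma \ref{lem:weights} proves \eqref{upper}.

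A round uses at most $T+1+T\delta m(1+18\iota/\delta)=O(Tm\iota)$ calls in expectation, and $N\le2DT/\epsilon^2$. \qed

\subsection{Proof of Corollary \ref{cor:linear}}
Let $\Pi$ be uniform on the product polytope $\mathcal B^T$, and let $\beta^*$ minimize $\rho(h)$. The set $(1-\delta^2)\beta^*+\delta^2\mathcal B^T$ has $\Pi$-measure $\delta^{2TJ}$. Its functions are uniformly within $\delta^2$ of those given by $\beta^*$. Hence Assumption \ref{as:approx} holds with $D=2TJ\log(1/\delta)$ and $\rho=\min_h\rho(h)+T\delta^2$. Theorem \ref{thm:upper} gives the stated error and number of calls.

It remains to compute $g^n$. The density of $p_n$ on $\mathcal B^T$ is proportional to $e^{-F}$, where $F=\sum_{i<n}(\lambda\ell_i+\Lambda_i)$. This function is convex, takes values in $[0,3N/\delta]$, and can be evaluated in polynomial time from the stored data. Such a density on a convex body can be sampled within total variation $\eta$ in time polynomial in the dimension, the range of $F$, the ratio of given circumscribed and inscribed radii, and $1/\eta$ \citep{LV}. Averaging polynomially many samples therefore produces $\tilde g\in\cH$ with
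\[
\e_n\big[\max_t\|\tilde g_t-g^n_t\|_\infty\big]\le\delta .
\]
Use $\tilde g$ in place of $g^n$ in Steps 2 and 5. Lemma \ref{lem:weights} still applies. In the bound of Lemma \ref{lem:back} for $\tilde g$, keep $\ell$ and $G_t$ fixed and replace $\tilde g$ by $g^n$. The expectation changes by at most $(2+6T)\delta\le8\epsilon$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\subsubsection{Preliminary}
Let $\eta=4\epsilon/T\le1/8$. We construct points $u_1,\dots,u_Q$, with $c'm\le Q\le m$, and functions $g_0,\dots,g_Q:\cU\to[1/8,3/8]$ of the required shape, such that for $i\ge1$,
\[
g_0\le g_i\le g_0+\eta,\qquad g_i(u_i)=g_0(u_i)+\eta,\qquad\text{the sets }\{g_i>g_0\}\text{ are disjoint.}
\]
Under (M), let $\mathcal I=\{1,\dots,\lfloor1/(8\eta)\rfloor\}$. In each mode, let $g_0$ equal $1/8+j\eta$ at $j$. Let the $u_i$ enumerate $\cU$, and put $g_i=g_0+\eta\I_{\{u_i\}}$.

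Under (C), let $g_0(u)=1/8+|u|^2/(8r)$. Let $g_i$ be the maximum of $g_0$ and its tangent plane at $u_i$ raised by $\eta$. Then $g_i>g_0$ exactly when $|u-u_i|<\sqrt{8r\eta}$. A grid of spacing $2\sqrt{8r\eta}$ supplies the required number of points.

\subsubsection{Proof of the main result}
The state is $(y,z)\in\{0,1/2\}\times\{1,\dots,L\}$. Initially $y=0$ and $z$ is uniform, and $z$ never changes. The actions are $u_1,\dots,u_Q$, and
\[
K_t((y,z),a)=(a,z),\qquad f_t((y,z),a)=y-g_0(a),\qquad f_T(y,z)=y .
\]
Models are indexed by $\theta\in\{0,\dots,Q\}^L$. From $(u,z)$, the next $y$ equals $1/2$ with probability $2g_{\theta_z}(u)$. Backward induction gives
\[
V_t(y,z)=y+(T-t)\eta\,\I_{\{\theta_z\ne0\}},\qquad C_t(u,z)=g_{\theta_z}(u)+(T-1-t)\eta\,\I_{\{\theta_z\ne0\}} .
\]
Since $T\eta\le1/8$, the assumptions hold. Let $\cH$ consist of these $(Q+1)^L$ continuation functions.

Draw the $\theta_z$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,Q\}$. Let $N_z$ count the transitions requested at factor $z$. We may assume that $\bar N=\sum_z\e[N_z]$ is finite. Fix $z$, and let $\mathbb P_i$ be the joint law of the other coordinates of $\theta$ and the run of the algorithm, given $\theta_z=i$.

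A call has different laws under $\mathbb P_0$ and $\mathbb P_i$ only if its factor is $z$ and $u\in\{g_i>g_0\}$. Its relative entropy is then at most $(2\eta)^2/(3/16)\le22\eta^2$. By the chain rule and disjointness,
\[
\sum_{i=1}^Q\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le22\eta^2\,\e[N_z\mid\theta_z=0]\le44\eta^2\,\e[N_z].
\]
The value $V_0(0,z)$ is $0$ under $\mathbb P_0$ and $T\eta$ under $\mathbb P_i$. By Pinsker's and Jensen's inequalities, the mean absolute error at $z$ is at least
\[
\frac{T\eta}{2Q}\sum_{i=1}^Q\big(1-\|\mathbb P_0-\mathbb P_i\|_{\rm TV}\big)\ge2\epsilon\Big(1-\sqrt{22\eta^2\e[N_z]/Q}\Big).
\]
Averaging over $z$ gives $\epsilon\ge2\epsilon\big(1-\sqrt{22\eta^2\bar N/(LQ)}\big)$. Hence $\bar N\ge LQ/(88\eta^2)$, as required.

Under (M), let each innovation consist of independent uniform variables, one for each of the finitely many points $(u,z)$. Reusing an innovation then either repeats an earlier answer or gives an independent one. So the bound also holds with common innovations. \qed

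\subsection{Proof of Theorem \ref{thm:fixed}}
Put $n=T-1$. In both parts, the sieve consists of the continuation functions of the family.

\medskip\noindent\textbf{(i)} Choose independently and uniformly a subset $S\subset\{0,\dots,n-1\}$, a shift $\zeta\in\{1,\dots,n2^n\}$, and a bit $\theta$. There are $e^{O(T)}$ choices. States are nonnegative integers, capped at a common level above all reachable states and thresholds, and $X_0=0$.

At $t<n$, action $a\in\{0,1\}$ earns $(1-a)/(2n)$ and has post-action value $(a,x)$, with $a$ as the mode. The next state is $x+(n+1)a$ if $t\in S$, and $x+a$ otherwise. The first transition also adds $\zeta$. At date $n$ there is one action, with zero reward and post-action value $(0,x)$. The next state is $\I_{\{x\ge x^*+\theta d\}}$, where
\[
x^*=\zeta+(n+1)|S|,\qquad d=\lceil n/8\rceil .
\]
The terminal reward is $\min\{x,1\}/2$. All maps are nondecreasing in $x$, so (M) holds.

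Reaching $x^*$ requires $a_t=1$ for all $t\in S$. If $n-|S|\ge d$, the value is $1/2+(n-|S|-\theta d)/(2n)$, and changing $\theta$ changes it by at least $1/16$. By Hoeffding's inequality, a Binomial$(n,1/2)$ variable is below $d$ with probability at most $e^{-9n/32}\le e^{-n/4}$. In particular, this bounds the probability that $n-|S|<d$.

The data depend on $\theta$ only through calls at date $n$ with $x\in[x^*,x^*+d)$. A prescribed point lies there with probability at most $2^{-n}$. A forward path lies there only if $a_t\ne\I_{\{t\in S\}}$ at fewer than $d$ dates. The event $\{t\in S\}$ is independent of the path's history and of $a_t$, so the number of these dates is Binomial$(n,1/2)$.

With probability at least $1-(N'+1)e^{-n/4}$, therefore, the two values of $\theta$ produce identical data and values at least $1/16$ apart. On this event the error, averaged over $\theta$, is at least $1/32$.

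\medskip\noindent\textbf{(ii)} Start from $(0,0)$, with no intermediate rewards. At $t<n$, action $a\in\{0,1\}$ gives the post-action value $(2x_1+a,\,2x_2+1-a)$, with both coordinates capped at $2^n$, and this is also the next state. The states reachable at date $n$ are the $2^n$ lattice points with $x_1+x_2=2^n-1$. At that date the post-action value is $x$, and the last transition yields terminal reward $\I_{\{x\in E\}}$.

In the base model, $E=\{x_1+x_2\ge2^n\}$ and the value is $0$. Each of the other $2^n$ models adds one reachable point to $E$ and has value $1$. Every such $E$ is upward closed in the lattice, so the continuation functions are nondecreasing. Runs on the base model and on an alternative agree until the added point is queried. For both errors to be at most $1/4$, that point must be queried with probability at least $1/2$ in the base model. Summing over the points gives $2^{n-1}$ expected calls. \qed

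\subsection{Proof of Theorem \ref{thm:forward}}
\subsubsection{Preliminary}
\begin{lemma}\label{lem:forward}
Fix $p$, and let $\bar V=\int V_0^h\,p(dh)$. Let $v(X_0)$ be the conditional expected total reward of $\pi[p]$. There is a function $\mathcal R\ge0$ such that $\bar V(X_0)\le v(X_0)+\mathcal R(X_0)$ and
\[
\e[\mathcal R(X_0)]\le3T\delta+2\sum_{t<T}\int\e\big[\max_{G_t}(-b_t^h)_+\big]p(dh).
\]
\end{lemma}
\begin{proof}
Let $h^1,\dots,h^{mq}$ be the sampled candidates. Step (F3) is a permutation, so each is always held by exactly one particle. Let $\Phi_t$ be the average over particles of $V_t^h(x)$, where $x$ is the particle's state and $h$ is the candidate it holds before (F1). Let $\bar f_t$ be the average reward at date $t$. Denote by $k^{(i)}$ and $h^{(i)}$ the post-action value and the candidate at rank $i$ before (F3), with ranks read modulo $mq$. Greedy actions give
\[
\Phi_t=\bar f_t+\frac1{mq}\sum_ih_t^{(i)}(k^{(i)}).
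\]
In each mode, at most $s<q$ candidates leave the mode or wrap around in (F3). Every other candidate satisfies $h_t^{(i)}(k^{(i)})\le h_t^{(i)}(k^{(i+s)})$ by monotonicity. The exceptional fraction is at most $w/m\le\delta$. Since $h_t\in[0,1]$ and $h_t=P_tV^h_{t+1}-b_t^h$,
\[
\Phi_t\le\bar f_t+\delta+\frac1{mq}\sum_iP_tV_{t+1}^{h^{(i)}}(k^{(i+s)})+\frac1{mq}\sum_i\big(-b_t^{h^{(i)}}(k^{(i+s)})\big)_+ .
\]
The first average is the conditional mean of $\Phi_{t+1}$ after (F3). For each $i$, the rank $i+s$ meets every residue class modulo $q$ exactly once as $s$ varies. The mean over $s$ of the second average is therefore at most the mean, over the choice of $G_t$, of
\[
\Psi_t=\frac1{mq}\sum_j\varphi_{G_t}(h^j),\qquad\text{where }\varphi_G(h)=\max_G(-b_t^h)_+\in[0,2].
\]
Condition on $X_0$ and sum over $t$. Since $\e[\Phi_0\mid X_0]=\bar V(X_0)$ and $\Phi_T$ is the average terminal reward, the first claim holds with $\mathcal R(X_0)=T\delta+\sum_t\e[\Psi_t\mid X_0]$.

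It remains to remove the dependence between $G_t$ and the sampled candidates. Condition on $X_0$ and all the innovations. The $h^j$ are still independent with law $p$. At most $A^T$ post-action values can be reached at date $t$, so $G_t$ belongs to a fixed family of at most $A^{Tm}$ sets. For each $G$ in this family, $e^{\varphi_G/2}\le1+\varphi_G$, and hence
\[
\e\Big[\exp\Big\{\frac12\sum_j\varphi_G(h^j)-mq\int\varphi_G\,dp\Big\}\Big]\le1 .
\]
By Jensen's inequality, the expected maximum of the exponent over the family is at most $Tm\log A$. Thus
\[
\e[\Psi_t]\le2\,\e\Big[\int\varphi_{G_t}\,dp\Big]+\frac{2T\log A}q\le2\,\e\Big[\int\varphi_{G_t}\,dp\Big]+2\delta .
\]
Summing over $t$ proves the second claim.
\end{proof}

\subsubsection{Proof of the main result}
Since $v\le V_0$, Lemma \ref{lem:forward} gives $(\bar V-V_0)_+\le\mathcal R$ and $V_0-v\le V_0-\bar V+\mathcal R$. Hence both $\mathcal E(\bar V)$ and $\Delta(\pi[p])$ are at most
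\[
\e[(V_0-\bar V)(X_0)]+2\,\e[\mathcal R(X_0)].
\]
In the forward algorithm, $\ell_n(h)-\ell_n(C)=(V_0-V_0^h)(X_0)$. For $p=p_n$, the last display is therefore at most $\Gamma_n+6\epsilon$, with $\sigma=-1$. Condition (a) of Lemma \ref{lem:weights} follows from \eqref{lip}. Condition (b) holds because the particles share their innovations and hence their factor. That lemma gives the error bound.

A round uses at most $1+T\delta\big(mqT+m(1+18\iota/\delta)\big)=O\big(Tm(\iota+T^2\log A)\big)$ calls in expectation. Multiplying by $N\le2DT/\epsilon^2$ and using $m\le2wT/\epsilon$ completes the proof. \qed

\end{document}
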